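\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\es}{\epsilon^{\star}}

\begin{document}
\title{A Speed Limit for Distributed Dynamic Beam-forming with One-Hop Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

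\begin{abstract}
This paper determines how much signal to interference and noise ratio (SINR) distributed beam-forming must lose when the channel keeps changing. The channel is feasible in every slot, the SINRs drift by at most a factor $e^{\delta}$ per slot, and information travels one hop per slot. For the up-link, with receive beam-forming, base station reassignment and a normalized peak power $P$, we find the exact minimax loss of deterministic algorithms, in the worst case over networks. It is the root of an explicit scalar equation, and one algorithm attains it on networks of every size. When feasibility is only guaranteed at peak power, $P$ is large and the loss is small, the loss is asymptotic to $(1+\ln2)P\delta$ for $P^2\delta\ll1$ and to $\sqrt{(3/2)\delta\ln(P^2\delta)}$ for $P^2\delta\gg1$. For the down-link with a normalized total power $\Gamma\ge\delta^{-2}$ and small $\delta$ and $\delta\ln\Gamma$, the minimax loss is of order $\sqrt{\delta\ln\Gamma}$. Under individual power limits, in contrast, no down-link guarantee holds uniformly over networks, however slowly the channel changes.
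\end{abstract}

\begin{IEEEkeywords}
Beam-forming, distributed optimization, dynamic optimization, lower bounds, multi-cell wireless networks, power control
\end{IEEEkeywords}

\section{Introduction}

Base stations that coordinate their beam-formers can meet quality of service (QoS) targets that they could not meet separately. For a fixed channel, the minimum power solution can be computed without collecting channel state information (CSI) at one node. Fixed-point iterations do so for power control and base station assignment \cite{Foschini,Yates}, for receive beam-forming \cite{Rashid} and, through duality, for the multi-cell down-link \cite{Dahrouj}. Such iterations converge geometrically \cite{Piotrowski,Fan}, at a rate that depends on the channel.

Real channels change while the algorithm runs. Maros and Jald\'en \cite{Maros} showed that the alternating direction method of multipliers (ADMM) tolerates this with one iteration per channel change. Given a compact set of strictly feasible channels and an SINR tolerance, they prove that the tolerance is eventually met if the channel moves slowly enough. The permitted speed is not quantified, it depends on the network, and users may not change base station. It remains to ask how fast the channel may move, and whether the answer is imposed by ADMM or by distributed operation itself.

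Quantitative tracking results mostly concern a given algorithm. Power control under fading is analyzed in \cite{Holliday,Cheng}. Residual bounds for time-varying averaged operators are given in \cite{Simonetto}, and bounds that are linear in the variation follow under metric subregularity \cite{Bastianello}. For smooth strongly convex objectives, \cite{Madden} gives lower bounds for first-order methods. Without strong convexity, \cite{Kamijima} shows that the objective gap of the proximal gradient method scales as the square root of the variation, and improves the exponent by acceleration. To our knowledge, no earlier work bounds the SINR of a time-varying network for all algorithms with a given information pattern, or identifies an optimal algorithm.

We do so for the pattern underlying \cite{Maros}. Each base station knows its own current CSI and exchanges messages with its neighbors once per slot. Our main result is the exact worst-case SINR loss in the up-link, for every channel speed and power limit. It needs no feasibility margin, allows reassignment, and does not depend on the number of users or antennas. The loss is linear in the speed only below a threshold, which is the inverse square of the dynamic range of the powers. Above it, a square-root law takes over.

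For the down-link with a sufficiently large total power budget, we prove the square-root law up to a constant factor. We also show that the two links are not equivalent for tracking. Under individual power limits the up-link loss vanishes with the speed, uniformly over networks, while the worst-case down-link loss is unbounded.

Three restrictions should be kept in mind. The results are worst-case, and the exact up-link value is approached on very large networks, although a ring already exhibits the square-root law. The lower bounds concern deterministic algorithms and do not apply if a central unit can be reached quickly. Finally, the exactly optimal algorithm sends many numbers per slot. We therefore also analyze a rule that needs only one.

Several tools are borrowed. Our algorithm averages with a fixed anchor, as in Halpern's iteration \cite{Halpern}, and takes a minimum over iterates, as in nonlinear Perron--Frobenius theory \cite{Gaubert}. The lower bounds are time-varying forms of the indistinguishability arguments of distributed computing \cite{Linial}. Graphs of large girth were used for static max-min linear programs in \cite{Floreen}.

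Section~\ref{sec:problem} gives the model and the results. Section~\ref{sec:up} proves the up-link guarantee, and Section~\ref{sec:converse} proves that it cannot be improved. Section~\ref{sec:down} treats the down-link, and Section~\ref{sec:conclusions} concludes.

\section{Problem formulation\label{sec:problem}}

There are $K$ single-antenna users and any number of multi-antenna base stations. User $k$ has the SINR target $\gamma_k>0$ and may be served by any base station in a finite set $\mathcal B_k$. The channel between base station $b$ and user $k$ is $\bh_{bk}$, and the noise has unit variance. A superscript $[i]$ denotes slot $i\ge0$. Inequalities, minima and powers of vectors are taken entry-wise, and $x^+\triangleq\max\{x,0\}$. The unit of power is chosen so that, in all slots,
\begin{equation}\label{eq:unit}
0<\|\bh_{bk}\|^2\le\gamma_k,\qquad b\in\mathcal B_k .
\end{equation}
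Every user thus needs at least unit power, even without interference.

Decisions for user $k$ are taken by \emph{agent} $k$, which observes $\bh_{bj}$ for $b\in\mathcal B_k$ and all $j$. For a fixed assignment this is the local CSI of \cite{Maros}. Otherwise the candidate base stations of a user act jointly as its agent. A network also comes with a fixed undirected graph on the users, such that $\bh_{bj}=\mathbf0$ for all $b\in\mathcal B_k$ unless $j=k$ or $j$ is a neighbor of $k$. The graph distance is $d(j,k)$.

\begin{definition}
In a \emph{one-hop algorithm}, the decision of agent $k$ in slot $i$ is a deterministic function of the observations made by each agent $j$ in the slots up to $i-d(j,k)$.
\end{definition}

The algorithm may be tailored to the network and to all parameters below. Message length, memory and computation are unlimited. Our lower bounds use networks with one user per cell. On these, the algorithm of \cite{Maros} is a one-hop algorithm if interference copies are kept only for the links of the graph.

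We measure the \emph{loss} of user $k$ by
\begin{equation}
L_k\triangleq\ln(\gamma_k/\mathrm{SINR}_k).
\end{equation}

In the up-link, agent $k$ chooses a transmit power $p_k\in[0,P]$. The user is received by the best candidate base station with the best receive beam-former. Hence $L_k=\ln(\Phi_k(\bp)/p_k)$, where
\begin{equation}\label{eq:Phi}
\Phi_k(\bp)\triangleq\min_{\substack{b\in\mathcal B_k\\ \bu:\ \bh_{bk}^H\bu=1}}
\gamma_k\Big(\|\bu\|^2+\sum_{j\ne k}p_j|\bh_{bj}^H\bu|^2\Big).
\end{equation}
Agent $k$ knows the function $\Phi_k$, which depends only on the powers of its neighbors. By \eqref{eq:unit}, $\Phi_k$ is a minimum of nondecreasing affine functions whose constant terms are at least one. Therefore $\Phi$ is monotone, $\Phi\ge\one$, and
\begin{equation}\label{eq:scale}
\Phi(C\bp)\le\one+C(\Phi(\bp)-\one)\le C\,\Phi(\bp),\qquad C\ge1 .
\end{equation}

Fix $1<\kappa\le P$ and $\delta>0$. A channel sequence is \emph{up-link admissible} if it satisfies the following.
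\begin{itemize}
\item[(A1)] In every slot the targets can be met with powers at most $\kappa$, i.e., $\Phi^{[i]}(\bx)\le\bx\le\kappa\one$ for some $\bx\ge\mathbf0$.
\item[(A2)] For fixed powers, no SINR changes by more than a factor $e^\delta$ per slot, i.e.,
\[
|\ln\Phi_k^{[i]}(\bp)-\ln\Phi_k^{[i-1]}(\bp)|\le\delta,\qquad\bp\in[0,P]^K .
\]
\end{itemize}
There is a least vector satisfying (A1) \cite{Yates}, which we denote by $\bp^{\star[i]}$. The choice $\kappa=P$ assumes feasibility and nothing more, while $\kappa<P$ provides power headroom. On a compact set of channels $\ln\Phi_k$ is Lipschitz in the channel, so a bound on the channel increments as in \cite{Maros} implies (A2) with a proportional $\delta$.

To state the main result, define for integers $m\ge0$ and $s$
\begin{align}
a_m&\triangleq(m-1)^+,\qquad c_m(s)\triangleq a_m+|s-a_m|,\\
g_m(\epsilon,s)&\triangleq\big(e^{\epsilon-\delta c_m(s)}-1/P\big)^+,\\
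S(\epsilon)&\triangleq\max_{s\ge0}\ \sum_{n\ge0}\ \prod_{m=0}^{n-1}g_m(\epsilon,s).\label{eq:S}
\end{align}
The loss of a user is settled by its agent and the neighboring agents. Their latest news of an agent $m$ hops from that user is $a_m$ slots old. Relating this news both to the present channel and to the feasible channel of $s$ slots ago costs $c_m(s)$ slots of drift.

Since $c_m(s)\ge\max\{a_m,|s|\}$, only finitely many $n$ and $s$ matter in \eqref{eq:S} when $\epsilon$ is bounded. The function $S$ is thus continuous. It equals one for $e^\epsilon\le1/P$ and then increases strictly to infinity. We can therefore define $\es$ by
\begin{equation}\label{eq:root}
S(\es)=\kappa .
\end{equation}

Algorithm~\ref{alg:up} uses the following constants. Let $s$ attain the maximum in $S(\es)$, write $g_m=g_m(\es,s)$, and let $M$ be the first index with $g_M=0$. Then $2\le M\le2+(\es+\ln P)/\delta$. Put $\kappa_M=1$ and, for $0\le m<M$,
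\begin{equation}\label{eq:constants}
\begin{gathered}
\kappa_m\triangleq1+g_m\kappa_{m+1},\qquad\tau_m\triangleq\max\{s,a_m\},\\
\omega_m\triangleq(1-\kappa_{m+1}/P)/\kappa_m .
\end{gathered}
\end{equation}

\begin{algorithm}
\caption{Up-link powers for slot $i\ge\max\{s,M\}$}\label{alg:up}
\begin{algorithmic}[1]
\State Set $\by_M=P\one$.
\State For $m=M-1,\ldots,1$, in slot $i-m+1$, agent $k$ computes and sends to its neighbors
\begin{multline*}
y_{m,k}=\min\big\{P,\ \omega_mP\\+(1-\omega_m)e^{\delta\tau_m-\es}\Phi_k^{[i-\tau_m]}(\by_{m+1})\big\}.
\end{multline*}
\State In slot $i$, user $k$ transmits with $p_k^{[i]}=\min_{1\le m\le M}y_{m,k}$.
\end{algorithmic}
\end{algorithm}

This is a one-hop algorithm, because $\tau_m\ge m-1$ and $\by_{m+1}$ is available one slot before $\by_m$. The computations for different $i$ overlap, so each agent broadcasts fewer than $M$ numbers per slot.

\begin{theorem}\label{thm:up}
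Let $1<\kappa\le P$ and $\delta>0$, and let $\es$ solve \eqref{eq:root}.
\begin{itemize}
\item[(a)] On every network and every up-link admissible sequence, Algorithm~\ref{alg:up} achieves $L_k^{[i]}\le\es$ for all $k$ and all $i\ge\max\{s,M\}$. If $\kappa=P$, its powers also satisfy
\begin{equation}\label{eq:power}
\bp^{[i]}\le\frac{Pe^{\es}-1}{P-1}\,\bp^{\star[i-s]} .
\end{equation}
\item[(b)] For every $h<\es$ there is a network of single-antenna cells on which every one-hop algorithm has $\max_kL_k^{[i]}\ge h$ for infinitely many $i$, on some up-link admissible sequence.
\end{itemize}
\end{theorem}

In particular, the targets can be maintained without any violation on all networks if and only if $\kappa\le S(0)$. The behavior of $\es$ without headroom is derived in Appendix~\ref{app:asym}.

\begin{corollary}\label{cor:asym}
Let $\kappa=P$. If $P\to\infty$ and $P^2\delta\to0$, then
\begin{equation}\label{eq:linear}
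\es\sim(1+\ln2)\,P\delta .
\end{equation}
If $P^2\delta\to\infty$ and $\delta\ln(P^2\delta)\to0$, then
\begin{equation}\label{eq:sqrt}
\es\sim\sqrt{\tfrac32\,\delta\ln(P^2\delta)} .
\end{equation}
\end{corollary}

For comparison, a central unit whose decisions take effect $\tau$ slots late loses at most $\tau\delta$. One-hop operation thus acts like a latency of $\es/\delta$ slots.

In the down-link, agent $k$ chooses $b(k)\in\mathcal B_k$ and a beam-former $\bw_k$, and
\begin{equation}
\mathrm{SINR}_k=\frac{|\bh_{b(k)k}^H\bw_k|^2}{1+\sum_{j\ne k}|\bh_{b(j)k}^H\bw_j|^2}.
\end{equation}
Let $Q^{[i]}$ be the least total power $\sum_k\|\bw_k\|^2$ that meets all targets in slot $i$. For a fixed assignment this is the problem of \cite{Maros}. Given a budget $\Gamma$, a sequence is \emph{down-link admissible} if it satisfies the following.
\begin{itemize}
\item[(A3)] $Q^{[i]}\le\Gamma$ in every slot.
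\item[(A4)] For any fixed assignment and beam-formers of total power at most $\Gamma$, each $\min\{L_k,1\}$ changes by at most $\delta$ per slot.
\end{itemize}
The cap in (A4) exempts beam-formers that are nearly orthogonal to their own channel.

\begin{theorem}\label{thm:down}
There is an absolute constant $\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $\delta^{-2}\le\Gamma\le e^{\delta_0/\delta}$.
\begin{itemize}
\item[(a)] There is a one-hop algorithm, sending one number per neighbor and slot, that after a start-up period achieves
\[
L_k^{[i]}\le6\sqrt{\delta\ln\Gamma}
\]
on every network and every down-link admissible sequence. Its total power in slot $i$ is at most $Q^{[i']}$ for some $i'$ with $0\le i-i'\le3\sqrt{(\ln\Gamma)/\delta}$.
\item[(b)] There is a ring of at most $4\sqrt{(\ln\Gamma)/\delta}$ single-antenna cells on which every one-hop algorithm, even with unlimited power, has
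\[
\max_kL_k^{[i]}\ge\tfrac12\sqrt{\delta\ln\Gamma}
\]
for infinitely many $i$, on some down-link admissible sequence.
\end{itemize}
\end{theorem}

Since $\Gamma\ge K$, the guarantee in (a) depends weakly on the size of the network. If the total budget is replaced by individual limits, as in the up-link, a dependence on the network is unavoidable.

\begin{theorem}\label{thm:separation}
For all $\delta>0$ and $h>0$ there is a down-link network, with two antennas and one user per base station, that has the following property. Every one-hop algorithm using power at most $3$ per base station has $\max_kL_k^{[i]}\ge h$ for infinitely many $i$ on some channel sequence. This sequence is feasible in every slot with power at most $3$ per base station, and for fixed beam-formers no SINR changes by more than a factor $e^\delta$ per slot.
\end{theorem}

\section{Tracking in the up-link\label{sec:up}}

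We prove Theorem~\ref{thm:up}(a) in two steps. The first uses the feasibility of slot $i-s$ to protect the users that transmit at peak power. The second shows that the final minimum in Algorithm~\ref{alg:up} protects all other users.

We have $c_m(s)=\max\{s,2a_m-s\}=2\tau_m-s$, so $g_m$ is nonincreasing in $m$. Unrolling \eqref{eq:constants} gives
\[
\kappa_m=1+g_m+g_mg_{m+1}+\cdots .
\]
Hence $\kappa_m$ is nonincreasing, and $\kappa_m\le\kappa_0=S(\es)=\kappa\le P$. For $m<M$ it follows that $\omega_m\ge0$ and that
\begin{equation}\label{eq:omega}
1-\omega_m=\frac{(g_m+1/P)\kappa_{m+1}}{\kappa_m}
=e^{\es-\delta c_m(s)}\frac{\kappa_{m+1}}{\kappa_m}>0 .
\end{equation}
Fix the slot $i$, and define for $0\le m<M$
\begin{equation}
\bv_m\triangleq e^{\delta\tau_m-\es}\Phi^{[i-\tau_m]}(\by_{m+1}).
\end{equation}
The vector $\bv_0$ is used only in the analysis.

\begin{lemma}\label{lem:bound}
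Under (A1) and (A2), $\by_m\le(P/\kappa_m)\bp^{\star[i-s]}$ for $1\le m\le M$, and $\bv_0\le P\one$.
\end{lemma}
\begin{proof}
Write $\bx=\bp^{\star[i-s]}$, so that $\one\le\Phi^{[i-s]}(\bx)\le\bx\le\kappa\one$. The first claim holds for $m=M$. Suppose that it holds for $m+1$, where $0\le m<M$. Since $\by_{m+1}\le P\one$, (A2) gives
\[
\bv_m\le e^{\delta c_m(s)-\es}\Phi^{[i-s]}(\by_{m+1}).
\]
We now use \eqref{eq:omega}, monotonicity, and \eqref{eq:scale} with $C=P/\kappa_{m+1}\ge1$ to obtain
\begin{align}
&\omega_mP\one+(1-\omega_m)\bv_m\nonumber\\
&\quad\le\frac{P-\kappa_{m+1}}{\kappa_m}\one
+\frac{\kappa_{m+1}}{\kappa_m}\Big(\one+\frac{P}{\kappa_{m+1}}(\bx-\one)\Big)\nonumber\\
&\quad=\frac{P}{\kappa_m}\bx .\label{eq:induction}
\end{align}
For $m\ge1$ the left-hand side is at least $\by_m$, which completes the induction. For $m=0$ the right-hand side is at most $P\one$, because $\kappa_0=\kappa$. As $\omega_0<1$, this gives $\bv_0\le P\one$.
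\end{proof}

\begin{lemma}\label{lem:min}
Under (A1) and (A2), $\Phi^{[i]}(\bp^{[i]})\le e^{\es}\bp^{[i]}$.
\end{lemma}
\begin{proof}
For $0\le m<M$ we have $\bp^{[i]}\le\by_{m+1}\le P\one$. Monotonicity and (A2) therefore give
\begin{equation}\label{eq:dominate}
e^{-\es}\Phi^{[i]}(\bp^{[i]})\le\bv_m,\qquad0\le m<M .
\end{equation}
It suffices to find, for each user $k$, an index $m$ with $v_{m,k}\le p_k^{[i]}$. If $p_k^{[i]}=P$, then $m=0$ works by Lemma~\ref{lem:bound}. If $p_k^{[i]}<P$, then for some $1\le m<M$,
\[
p_k^{[i]}=y_{m,k}=\omega_mP+(1-\omega_m)v_{m,k}<P .
\]
A convex combination of $P$ and $v_{m,k}$ that is smaller than $P$ is at least $v_{m,k}$.
\end{proof}

Lemma~\ref{lem:min} is the loss bound in Theorem~\ref{thm:up}(a). If $\kappa=P$, then $\kappa_1=(P-1)/g_0$ and $g_0\le e^{\es}-1/P$. The power bound \eqref{eq:power} then follows from $\bp^{[i]}\le\by_1$ and Lemma~\ref{lem:bound}.

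The square-root law is also attained by a single iteration per slot. The following rule compensates only a fraction of the interference, as in soft dropping power control \cite{Soft}. Its analysis is in Appendix~\ref{app:fractional}.

\begin{proposition}\label{prop:fractional}
Assume (A1), (A2) and $2\delta\le\ln P$, and let $\eta=\sqrt{2\delta/\ln P}$. The iteration
\begin{equation}\label{eq:fractional}
\bp^{[0]}=\one,\qquad\bp^{[i]}=e^{-\delta/\eta}\,\Phi^{[i]}(\bp^{[i-1]})^{1-\eta}
\end{equation}
satisfies $\bp^{[i]}\le\bp^{\star[i]}$ for all $i$, and $\limsup_iL_k^{[i]}\le\sqrt{8\delta\ln P}$ for all $k$.
\end{proposition}

\section{Converse analysis\label{sec:converse}}

All three lower bounds use the same construction. The interference is raised everywhere until the targets cannot be met, so that some user suffers a loss. The rise is then withdrawn wherever that user and its neighbors cannot yet have heard of it. If this restores feasibility in every slot, the same loss occurs on an admissible sequence.

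Let $R$ be a positive integer. Consider a network whose channel is a function of \emph{levels} $\bz\in\{0,\ldots,R\}^K$, such that the observation of agent $j$ depends on $z_j$ alone. For a user $k$ and an integer $s$, define the \emph{masked} levels $\bz(k,s)$ by
\begin{equation}
z_j(k,s)\triangleq\min\{R,\ c_{d(j,k)}(s)\}.
\end{equation}

\begin{lemma}\label{lem:mask}
Suppose that, at $\bz=\mathbf0$, every combination of individually allowed decisions gives some user a loss of at least $h$. Then for every one-hop algorithm there is a sequence of masked levels, with each entry changing by at most one per slot, on which $\max_kL_k^{[i]}\ge h$ for infinitely many $i$.
\end{lemma}
\begin{proof}
Since $c_m(s)\ge|s|$, we have $\bz(k,\pm R)=R\one$. Start at $R\one$, and suppose that the sequence has been built up to a slot $i-R$ in which the levels are $R\one$.

First run the algorithm on a trial continuation, with levels $s\one$ in slot $i-s$ for $s=R,\ldots,0$. By hypothesis, some user $k$ has a loss of at least $h$ in slot $i$.

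Continue the actual sequence with $\bz(k,s)$ in slot $i-s$, for $s=R,\ldots,-R$. Its entries change by at most one per slot. We have $c_m(s)=s$ whenever $s\ge a_m$. The two continuations therefore give agent $j$ the same observations in all slots up to $i-(d(j,k)-1)^+$.

These observations determine the decisions of agent $k$ and of its neighbors in slot $i$. They also include every channel that enters $\mathrm{SINR}_k$ in that slot. Hence $L_k^{[i]}\ge h$ on the actual sequence. In slot $i+R$ the levels are again $R\one$, and the construction can be repeated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}(b)]
Since $e^{\es}>1/P$, we may increase $h<\es$ so that $e^h>1/P$. Let
\[
g(z)\triangleq(e^{h-\delta z}-1/P)^+,\qquad\theta\triangleq\kappa/S(h)>1 .
\]
Choose an integer $R$ with $g(R)=0$ and an integer $D\ge e^h\kappa R/(\theta-1)$.

The users are the vertices of the hypercube $\{0,1\}^D$. Each has the target one and its own single-antenna base station with unit direct gain. Base station $j$ receives each of the $D$ neighbors of $j$ with power gain $g(z_j)/D$. If $\bar p_j$ is the mean power of these neighbors, then
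\begin{align}
\Phi_j(\bp)&=1+g(z_j)\bar p_j\nonumber\\
&=(1-\bar p_j/P)+\bar p_j\max\{e^{h-\delta z_j},1/P\}.\label{eq:cube}
\end{align}
For $\bp\le P\one$ the first term in \eqref{eq:cube} is nonnegative. A unit change of $z_j$ thus changes $\Phi_j$ by at most a factor $e^\delta$, as (A2) requires.

At $\bz=\mathbf0$, \eqref{eq:cube} gives $\Phi_j(\bp)\ge e^h\bar p_j$. A user with the smallest power therefore has a loss of at least $h$. By Lemma~\ref{lem:mask}, it only remains to verify (A1) for the masked levels $\bz(k,s)$.

For $s<0$ we have $c_m(s)\ge c_m(0)$, so all gains are at most those for $s=0$. We may thus take $s\ge0$. A user at distance $m$ from $k$ has $g(z_j)=\tilde g_m\triangleq g_m(h,s)$. These numbers are nonincreasing in $m$ and vanish for $m>R$. Put
\[
\tilde\kappa_m\triangleq1+\tilde g_m+\tilde g_m\tilde g_{m+1}+\cdots ,
\]
so that $\tilde\kappa_m=1+\tilde g_m\tilde\kappa_{m+1}$ and $\tilde\kappa_m\le\tilde\kappa_0\le S(h)$.

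Give user $j$ the power $x_j=\theta\tilde\kappa_{d(j,k)}\le\kappa$. A user at distance $m$ has $m$ neighbors at distance $m-1$ and $D-m$ neighbors at distance $m+1$. Hence $\bar x_j\le\theta\tilde\kappa_{m+1}+\kappa m/D$. Since $m\tilde g_m\le Re^h$,
\begin{align*}
\Phi_j(\bx)&\le1+\theta\tilde g_m\tilde\kappa_{m+1}+e^h\kappa R/D\\
&\le\theta+\theta\tilde g_m\tilde\kappa_{m+1}=x_j .
\end{align*}
This is (A1).
\end{proof}

\section{Tracking in the down-link\label{sec:down}}

The down-link algorithm works on a stored copy of the channel. As in \cite{Dahrouj}, it finds beam directions from a virtual up-link and then allocates the powers. The next lemma, which adapts the minimum over iterates in \cite{Gaubert}, allows both iterations to be stopped early with a guarantee for every user.

\begin{lemma}\label{lem:stop}
Let $\Psi\ge\one$ be a monotone map on nonnegative vectors, with $\Psi(C\bx)\le C\Psi(\bx)$ for all $C\ge1$. Let $\eta>0$ and $N\ge1$, and suppose that $\Psi(\bx)\le\bx\le e^{\eta N}\one$ for some $\bx$. With $\Psi^n$ denoting the $n$-fold iterate, the vector
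\[
\bv\triangleq\min_{1\le n\le N}e^{\eta(N-n)}\Psi^n(\one)
\]
satisfies $\bv\le\bx$ and $\Psi(\bv)\le e^\eta\bv$.
\end{lemma}
\begin{proof}
Since $\one\le\bx$, all iterates are at most $\bx$. Thus $\bv\le\Psi^N(\one)\le\bx\le e^{\eta N}\one$. It follows that $\bv\le e^{\eta(N-n+1)}\Psi^{n-1}(\one)$ for all $1\le n\le N$. Apply $\Psi$ to these inequalities and minimize over $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:down}(a)]
Let $N=\lceil\sqrt{(\ln\Gamma)/(2\delta)}\rceil$ and $\eta=(\ln\Gamma)/N$. Divide time into frames of $2N+1$ slots. During a frame that starts in slot $i'$, each agent works with its observation from slot $i'$. We drop the slot index for this stored channel.

For an assignment and directions with $\bh_{b(k)k}^H\bu_k=1$, define
\[
\nu_k\triangleq\gamma_k\|\bu_k\|^2\ge1,\qquad G_{kj}\triangleq\gamma_k|\bh_{b(k)j}^H\bu_k|^2\quad(j\ne k),
\]
and $G_{kk}=0$. Up to phases, an optimal solution has the form $\bw_k=\sqrt{\gamma_kq_k}\,\bu_k$, with $\bq\ge\one+\bG^T\bq$ and $\bnu^T\bq=Q$. The spectral radius of its matrix $\bG$ is therefore less than one. The vector $\bx=(\bI-\bG)^{-1}\bnu$ satisfies
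\[
\Phi(\bx)\le\bnu+\bG\bx=\bx,\qquad\one^T\bx\le\bnu^T\bq=Q\le\Gamma .
\]
Lemma~\ref{lem:stop} with $\Psi=\Phi$ thus produces $\bla$ with $\Phi(\bla)\le e^\eta\bla$ and $\one^T\bla\le Q$.

Agent $k$ selects the pair $(b(k),\bu_k)$ that attains $\Phi_k(\bla)$. From now on $\bnu$ and $\bG$ refer to this selection. With $\beta=e^{-\eta}$ we have $\beta\bnu+\beta\bG\bla\le\bla$, so $\beta\bG$ has spectral radius less than one. The map $\Psi(\bq)=\one+\beta\bG^T\bq$ therefore has a positive fixed point $\bq^\circ$, and
\[
\beta\bnu^T\bq^\circ=\one^T(\bI-\beta\bG)^{-1}\beta\bnu\le\one^T\bla\le Q .
\]
Since $\bnu\ge\one$, this implies $\bq^\circ\le e^{\eta(N+1)}\one$. Lemma~\ref{lem:stop} with $N+1$ iterations now produces $\bq\le\bq^\circ$ with $\Psi(\bq)\le e^\eta\bq$. The beam-formers $\bw_k=\sqrt{\beta\gamma_kq_k}\,\bu_k$ have total power at most $Q$, and on the stored channel
\[
\mathrm{SINR}_k=\beta\gamma_kq_k/\Psi_k(\bq)\ge e^{-2\eta}\gamma_k .
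\]

It remains to count the slots. The first $N-1$ slots of the frame carry the iterates $\Phi^n(\one)$, $n<N$, and the next slot carries $\bla$. In each of the last $N+1$ slots, agent $j$ sends to each neighbor $k$ its current $\Psi$-iterate multiplied by $\beta G_{jk}$. The beam-formers are then used throughout the following frame.

The stored channel is thus at most $4N+1$ slots old, and $4N+1\le3\sqrt{(\ln\Gamma)/\delta}$ for small $\delta_0$. By (A4),
\[
\min\{L_k^{[i]},1\}\le2\eta+(4N+1)\delta\le(\sqrt8+3)\sqrt{\delta\ln\Gamma}.
\]
For small $\delta_0$ the right-hand side is less than one, so the cap is inactive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:down}(b)]
Let $h=\frac12\sqrt{\delta\ln\Gamma}$ and $R=\lceil3h/\delta\rceil$. Place $K=2R+3$ single-antenna cells on a ring, with unit targets and unit direct gains. For small $\delta_0$ we have $K\le4\sqrt{(\ln\Gamma)/\delta}$. Base station $j$ interferes only with user $j+1$, with power gain $r_j=e^{h-\delta z_j}$. Unit changes of the levels satisfy (A4).

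At $\bz=\mathbf0$, a user whose base station has the smallest transmit power has a loss of at least $h$. By Lemma~\ref{lem:mask}, it remains to verify (A3) for masked levels.

The numbers $a_{d(j,k)}$ take the value $0$ three times and each of the values $1,\ldots,R$ twice, and $z_j\ge a_{d(j,k)}$. The product of the gains $r_j$ over any set of distinct links is therefore at most
\[
\exp\Big(3h+2\sum_{a\ge1}(h-\delta a)^+\Big)\le e^{3h+h^2/\delta}=e^{3h}\Gamma^{1/4}.
\]
Since $\delta R\ge3h$, the product around the whole ring is at most
\[
e^{(2R+3)h-\delta R(R+1)}\le e^{-Rh}\le\Gamma^{-3/4}\le\tfrac12 .
\]
The powers $p_j=1+r_{j-1}+r_{j-1}r_{j-2}+\cdots$ are hence finite, and they meet all targets. Using $\delta^{-1}\le\Gamma^{1/2}$, their sum is at most
\[
2K^2e^{3h}\Gamma^{1/4}\le32e^{3h}\Gamma^{3/4}\ln\Gamma .
\]
As $h\le\sqrt{\delta_0}$ and $\Gamma\ge\delta_0^{-2}$, this is at most $\Gamma$ for small $\delta_0$.
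\end{proof}

The same ring can be read as an up-link, with each level attached to the receiving base station. It gives the same lower bound for $\kappa=P=\Gamma$. In this range of parameters the hypercube is thus needed only for the exact value.

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Choose an integer $D\ge12e^{2h}$, and let $R=\lceil(\ln D)/\delta\rceil$. Finite $D$-regular graphs of arbitrarily large girth exist \cite{Erdos}. Take one with girth greater than $2R+3$, and create a cell for each vertex and for each edge. An edge cell is a neighbor of the cells of its two endpoints.

A vertex user has the target $1$ and the direct channel $(1,0)^T$, and its base station causes no interference. An edge user $e$ has the target $2$ and the direct channel $(1,1)^T$. The first antenna of its base station interferes with one endpoint and the second antenna with the other, each with power gain $e^{-\delta z_e}/2$. A unit change of the levels changes every SINR by at most a factor $e^\delta$.

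Let $\bz=\mathbf0$, and suppose that all losses are below $h$. Each edge base station then has $\|\bw_e\|^2>e^{-h}$ and causes a total interference above $e^{-h}/2$. There are $D/2$ edges per vertex, so some vertex user receives interference above $De^{-h}/4$. Its SINR is below $12e^h/D\le e^{-h}$, which is a contradiction.

Now consider masked levels $\bz(k,s)$. The edges whose cells lie within distance $R$ of $k$ form a forest, by the choice of the girth. Orient this forest so that each vertex has at most one incoming edge. All other edges have $z_e=R$, and hence $e^{-\delta z_e}\le1/D$. Orient them arbitrarily.

Let each edge base station transmit with power $2$ from the antenna that interferes with the head of its edge. This meets the target of the edge user. A vertex user receives interference of at most $1$ from the forest and at most $1$ from the other edges, so power $3$ meets its target. Lemma~\ref{lem:mask} completes the proof.
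\end{proof}

\section{Conclusions\label{sec:conclusions}}

For deterministic one-hop algorithms, the worst-case up-link SINR loss under (A1) and (A2) is exactly the root of $S(\epsilon)=\kappa$. Algorithm~\ref{alg:up} attains it with any number of antennas and with reassignment, while the converse needs only single-antenna cells. Beam-forming and reassignment therefore add nothing to the worst-case difficulty of tracking in the up-link.

In the down-link, within the range of Theorem~\ref{thm:down}, a loss $\epsilon$ can be guaranteed on all networks at speeds of order $\epsilon^2/\ln\Gamma$ and no faster. Under individual power limits no such uniform guarantee exists. We have not determined the exact down-link constant, the down-link loss for $\Gamma<\delta^{-2}$, or the exact up-link loss when each message is limited to one number.

\appendices
\section{\label{app:asym}}
\begin{proof}[Proof of Corollary~\ref{cor:asym}]
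Let $\xi=P^2\delta$, $\pi_n=\prod_{m<n}g_m(\epsilon,s)$ and $S_s=\sum_{n\ge0}\pi_n$. Since $S$ is increasing, it suffices to compare $S(\epsilon)$ with $P$ at suitable test values.

For \eqref{eq:linear}, fix $x>0$ and let $\epsilon=xP\delta$. From $\sum_m\pi_mg_m=S_s-1$ we obtain
\begin{equation}\label{eq:identity}
\frac{S_s}{P}-1=\sum_{m\ge0}\pi_mB_m ,
\end{equation}
where $B_m\triangleq\max\{e^{\epsilon-\delta c_m(s)},1/P\}-1$. If $s>xP$, all $B_m$ are negative and $S_s<P$.

Otherwise, pass to any subsequence on which $s/P\to\sigma\in[0,x]$. For $m=\lfloor uP\rfloor$ with $u$ fixed, $\xi\to0$ gives
\[
\pi_m\to e^{-u},\qquad B_m/(P\delta)\to x-u-|\sigma-u| .
\]
Eventually $\pi_m\le e^{-m/(2P)}$ and $|B_m|\le2\epsilon+\delta(2m+s)$ for all $m$. By dominated convergence, \eqref{eq:identity} divided by $\xi$ tends to
\[
\int_0^\infty e^{-u}(x-u-|\sigma-u|)\,du=x-\sigma-2e^{-\sigma}.
\]
The minimum of $\sigma+2e^{-\sigma}$ is $1+\ln2$, attained at $\sigma=\ln2$. Hence eventually $S(\epsilon)<P$ if $x<1+\ln2$, and $S(\epsilon)>P$ if $x>1+\ln2$.

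For \eqref{eq:sqrt}, fix $x>0$ and let $\epsilon=\sqrt{x\delta\ln\xi}$. Then $\delta\to0$, $\epsilon\to0$, $\epsilon^2/\delta\to\infty$ and $P\epsilon\to\infty$. Note that $P=\delta^{-1/2}\xi^{1/2}$. For $r\ge0$ and every $s$,
\[
\sum_{m<r+2}c_m(s)\ge\sum_{a=0}^{r}\big(a+|a-r/2|\big)\ge\tfrac34r^2 ,
\]
because $r/2$ is a median of $0,\ldots,r$. Thus $\pi_{r+2}\le\exp(2\epsilon+r\epsilon-\frac34\delta r^2)$. Summing this Gaussian bound gives
\[
S(\epsilon)=O\big(\delta^{-1/2}e^{\epsilon^2/(3\delta)}\big)=O\big(\delta^{-1/2}\xi^{x/3}\big).
\]
So eventually $S(\epsilon)<P$ if $x<3/2$.

Conversely, take $s=\lfloor\epsilon/(3\delta)\rfloor$, so that $s\sqrt\delta\to\infty$. For $m<2s$ we have $\delta c_m(s)\le\epsilon$, and hence $g_m\ge(1-1/P)e^{\epsilon-\delta c_m(s)}$. Also $\sum_{m<2s}c_m(s)\le3s^2$. Uniformly for $2s-\delta^{-1/2}\le n\le2s$, it follows that
\[
\ln\pi_n\ge n(\epsilon-2/P)-3\delta s^2=(1-o(1))\frac{\epsilon^2}{3\delta}.
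\]
Therefore $S(\epsilon)\ge\delta^{-1/2}\xi^{x/3-o(1)}$, which eventually exceeds $P$ if $x>3/2$.
\end{proof}

\section{\label{app:fractional}}
\begin{proof}[Proof of Proposition~\ref{prop:fractional}]
We show by induction on $i$ that
\begin{equation}\label{eq:ahead}
\bp^{[i]}\le e^{n\delta/\eta}\,\bp^{\star[i+n]}\qquad\text{for all }n\ge0 .
\end{equation}
This holds for $i=0$, since $\bp^\star\ge\one$. Suppose that it holds for $i-1$. Then $\bp^{[i-1]}\le P\one$, so (A2), monotonicity and \eqref{eq:scale} give
\begin{equation}\label{eq:ahead2}
\begin{aligned}
\Phi^{[i]}(\bp^{[i-1]})&\le e^{n\delta}\Phi^{[i+n]}(\bp^{[i-1]})\\
&\le e^{n\delta+(n+1)\delta/\eta}\,\bp^{\star[i+n]} .
\end{aligned}
\end{equation}
Insert this into \eqref{eq:fractional}. Since $\bp^\star\ge\one$ and $(1-\eta)(1+1/\eta)\le1/\eta$, we obtain \eqref{eq:ahead} for $i$. The case $n=0$ is the claimed power bound.

Let $\Delta_i=\|\ln\bp^{[i]}-\ln\bp^{[i-1]}\|_\infty$. By monotonicity and \eqref{eq:scale}, $\Phi^{[i]}$ is nonexpansive in the maximum norm in logarithmic coordinates. With (A2) this gives $\Delta_i\le(1-\eta)(\Delta_{i-1}+\delta)$ for $i\ge2$, so $\limsup_i\Delta_i\le\delta/\eta-\delta$. By \eqref{eq:fractional} and the case $n=0$ of \eqref{eq:ahead2},
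\begin{align*}
L_k^{[i]}&\le\Delta_i+\eta\ln\Phi_k^{[i]}(\bp^{[i-1]})+\delta/\eta\\
&\le\Delta_i+\delta+\eta\ln P+\delta/\eta .
\end{align*}
Hence $\limsup_iL_k^{[i]}\le2\delta/\eta+\eta\ln P=\sqrt{8\delta\ln P}$.
\end{proof}

\end{document}
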